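# SHARP GLOBAL CONVERGENCE RANGES OF THE ASYNCHRONOUS MULTISPLITTING AOR-STEFFENSEN METHOD FOR POLYNOMIAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

The asynchronous nonlinear multisplitting AOR-Newton, -Chord and -Steffensen programs have been treated by one local convergence theorem, with the range $0\le r\le\omega<2/(1+\rho)$. We determine how much of this range survives for arbitrary starting points. Each equation is assumed to be a polynomial of degree at most $2k-1$, $k\ge2$, in its own unknown, with slope at least one, and the Steffensen difference step is minus the residual. If exact scalar solves contract by a factor $\rho<1$ in a weighted maximum norm, the Steffensen program converges on all such systems if and only if $\omega\le 2/((1+\rho)k^2)$. No other difference step computed from the iterate and the residual does better. For the standard splitting of a system whose Jacobian is everywhere diagonally dominant with ratio $\rho$, the threshold has order $1/(k+\rho k^2)$. It equals $1/(\rho k^2)$ when $\rho\ge1/(1+ck)$, where $c>0$ is an absolute constant. For $\rho>0$, no $\omega>0$ makes the Newton program, or the Chord program with bounded given steps, converge on all cubic systems of this kind.

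## 1. Introduction

We study the equation

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n. \tag{1.1}$$

A nonlinear multisplitting in the sense of Frommer [2] consists of sets $J_1,\dots,J_\alpha$ covering $\{1,\dots,n\}$, which may overlap, together with

(a) mappings $f^{(i)}:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ such that $f^{(i)}(x;x)=F(x)$;

(b) matrices $E_i=\operatorname{diag}(e^{(i)}_m)\ge0$ such that $\sum_iE_i=I$ and $e^{(i)}_m=0$ for $m\notin J_i$.

Memon, Chandio and Kazi [1] analyse two asynchronous AOR methods built on this notion; see also Wang, Bai and Evans [3,4]. Method-I solves scalar equations exactly. Method-II replaces each solve by one Newton, Chord or Steffensen step. When $F'(x^*)$ is an H-matrix and the splittings are compatible with it, both methods converge locally in the same range $\omega<2/(1+\rho)$. Here $\rho$ is the spectral radius of the absolute Jacobi matrix. Remark I of [1] places all three programs under this theorem, and the bound on $\omega$ goes back to Chazan and Miranker [5].

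We ask how far the word "locally" can be removed. For exact solves, a global contraction in a maximum norm suffices [6]. For one-step methods, the classical global results use convexity [8,9], or a damping factor governed by the ratio of the extreme diagonal derivatives on a level set [7]. For polynomials this ratio depends on the coefficients and on the starting point. Recent work on Steffensen's method rescales or modifies its difference step to make it more robust [10,11]. We know of no earlier global range that depends on the nonlinearity only through its degree.

On the polynomial classes defined in Section 2, the three programs behave quite differently.

- Under a contraction condition on the exact solves, the Steffensen program loses exactly the factor $k^2$ from the local range. No memoryless choice of the difference step loses less (Theorem 1).
- The Newton program, and the Chord program with bounded steps, have no global range at all. This happens already for two diagonally dominant cubic equations (Theorem 2).
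- Under diagonal dominance of the Jacobian, the Steffensen threshold has order $\min\{1/k,\,1/(\rho k^2)\}$. It equals $1/(\rho k^2)$ for $\rho\ge1/(1+ck)$ (Theorems 2 and 3).

The number $k^2$ is Bernstein's constant in the Markov inequality for monotone polynomials; see Klurman [12] for its history and pointwise form. Lemma 1(a) is this known inequality. The limit argument in the sufficiency part of Theorem 1 is the usual one [1,5,6]. The improvement under diagonal dominance rests on a further fact: one equation cannot overshoot its zero strongly in both directions.

## 2. Nonlinear Multisplitting Relaxation Methods

A *schedule* consists of nonempty sets $J(p)\subset\{1,\dots,\alpha\}$ and integers $0\le s_i(p)\le p$. Every $i$ belongs to infinitely many $J(p)$, and $s_i(p)\to\infty$. Throughout, $\omega>0$ and $0\le r\le\omega$. We write $\phi[a,b]$ for a divided difference, with $\phi[a,a]=\phi'(a)$.

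**Method-II.** A processor $i\in J(p)$ reads $x=x^{s_i(p)}$ and visits the indices $m\in J_i$ in increasing order. Let $u=(\tilde x_1,\dots,\tilde x_{m-1},x_m,\dots,x_n)$, where $\tilde x_j=x_j$ for $j\notin J_i$. Let $\phi$ be the *section* obtained from $f^{(i)}_m(x;u)$ by varying only $u_m$. The processor computes

$$\hat x_m=x_m-\frac{\phi(x_m)}{\phi[x_m,x_m+h]},\qquad \tilde x_m=x_m+r(\hat x_m-x_m),\qquad x^{i,p}_m=x_m+\omega(\hat x_m-x_m).$$

We call $x^{i,p}_m$ an *update* of coordinate $m$. The next iterate is

$$x^{p+1}=\sum_{i\in J(p)}E_ix^{i,p}+\sum_{i\notin J(p)}E_ix^p. \tag{2.1}$$

This is the explicit form (5.1)–(5.3) of [1]. The *Newton* program takes $h=0$. The *Chord* program takes given numbers $h=h^{i,p}_m$. The *Steffensen* program takes $h=-\phi(x_m)$, which is the program of [1] applied to $-F$. Remark I treats other signs and scales.

Fix $k\ge2$ and $0\le\rho<1$. A real polynomial is *admissible* if its degree is at most $2k-1$ and its derivative is at least $1$ on $\mathbb R$. For a positive vector $v$, put $\|x\|=\max_m|x_m|/v_m$.

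**Class $\mathcal A(k,\rho)$.** The $f^{(i)}$ are continuous, and all sections with $m\in J_i$ are admissible. For some $v$ and some solution $x^*$, the zero $z$ of each such section of $f^{(i)}_m(x;u)$ satisfies

$$|z-x^*_m|\le\rho v_m\max\{\|x-x^*\|,\|u-x^*\|\}. \tag{2.2}$$

**Class $\mathcal B(k,\rho)$.** Here $f^{(i)}(x;y)=F(y)$ with $F\in C^1$, and all sections are admissible. For some $v$,

$$\sum_{j\ne m}|\partial_jF_m(x)|\,v_j\le\rho\,v_m\,\partial_mF_m(x)\qquad\text{for all }x\text{ and }m. \tag{2.3}$$

For example, take $F(x)=Ax+(g_m(x_m))_m-b$, where $A$ is an H-matrix with $a_{mm}\ge1$ and the $g_m$ are nondecreasing polynomials of degree at most $2k-1$. This system lies in $\mathcal B(k,\rho)$ for some $\rho<1$ depending only on $A$.

Suppose (2.3) holds. Let $\phi_1,\phi_2$ be sections of $F_m$ through points at distance at most $W$, and put $\Delta=\rho v_mW$. Then

$$\phi_1(y-\Delta)\le\phi_2(y)\le\phi_1(y+\Delta)\qquad(y\in\mathbb R). \tag{2.4}$$

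Indeed, by (2.3), $F_m$ does not decrease along a segment on which $x_m$ rises by $\Delta$ while each other $x_j$ changes by at most $v_jW$. Hence the zeros of $\phi_1$ and $\phi_2$ differ by at most $\Delta$. The exact Jacobi map is therefore a contraction, (1.1) has a unique solution, and $\mathcal B(k,\rho)\subset\mathcal A(k,\rho)$.

We call $\omega$ **safe** for a program on a class if $x^p\to x^*$ for every member of the class, all $J_i$ and $E_i$, every $r\in[0,\omega]$, every schedule and every $x^0$.

We shall use one consequence of (2.1).

**(L)** If the updates of coordinate $m$ eventually lie in a closed interval, then the distance from $x^p_m$ to that interval tends to zero.

Indeed, step $p$ eventually multiplies this distance by at most $1-\sum_{i\in J(p)}e^{(i)}_m$, and the product of these factors is zero.

## 3. Preliminary Knowledge

Markov's inequality [13] is used in the following form. If $\Psi$ has degree at most $d$ and $0\le\Psi\le M$ on an interval $I$, then $|\Psi'|\le d^2M/|I|$ on $I$.

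Let $P_j$ be the Legendre polynomials, and define

$$K(y)=\sum_{j<k}(2j+1)P_j(1-2y)^2,\qquad G(y)=k^{-2}\Big(\sum_{j<k}(2j+1)P_j(1-2y)\Big)^2 .$$

Then $\int_0^1G=1$, $G(0)=k^2$, and $G\ge k^2$ on $(-\infty,0]$.

**Lemma 1.** (a) If $g\ge0$ on $\mathbb R$ is a polynomial of degree at most $2k-2$, then $g(y)\le K(y)\int_0^1g$ for all real $y$. If $\int_0^1g=1$ and $g(0)=k^2$, then $g=G$.

(b) For $\delta\ge0$ we have $K\le k^2e^{2k^2\delta}$ on $[-\delta,1+\delta]$. Also $K(y)\le k^2(1-k^2y/4)$ on $[0,k^{-2}]$.

**Proof.** (a) Write $g$ as a sum of two squares of polynomials of degree less than $k$. Expand these in the basis $\sqrt{2j+1}\,P_j(1-2y)$, which is orthonormal on $[0,1]$. Now apply the Cauchy–Schwarz inequality and its equality case.

(b) We have $|P_j|\le1$ on $[-1,1]$, and

$$P_j(1-2y)=\sum_i a_i(-y)^i,\qquad a_0=1,\qquad \frac{a_{i+1}}{a_i}=\frac{(j-i)(j+i+1)}{(i+1)^2}\le\frac{j(j+1)}{(i+1)^2}.$$

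Thus $1\le P_j(1+2\delta)\le e^{k^2\delta}$, and the first bound follows by symmetry. For $0\le y\le k^{-2}$ the series alternates with decreasing terms, so $0\le P_j(1-2y)\le1-\frac34j(j+1)y$. Since $\sum_{j<k}(2j+1)j(j+1)=k^2(k^2-1)/2$, we obtain

$$K(y)\le k^2\big(1-\tfrac38(k^2-1)y\big)\le k^2(1-k^2y/4).\qquad∎$$

Consider a step from a real point $u$ on an admissible $\phi$ with zero $z$. Put

$$H=\phi[u,u+h]\ge1,\qquad \theta=\phi[u,z]/H>0 .$$

The unrelaxed step ends at $u+\theta(z-u)$. For a Steffensen step with $u\ne z$, we also write

$$t=|z-u|,\qquad q=|\phi(u)|,\qquad S=q/H=\theta t\le q. \tag{3.1}$$

The reflection $\phi(y)\mapsto-\phi(-y)$ interchanges upward and downward Steffensen steps.

**Lemma 2.** Every Steffensen step has $\theta<k^2$. If $\theta\ge k^2/2$, then $k^2t/q\le32(1-\theta/k^2)$.

**Proof.** If $u=z$, then $\theta=1$. Otherwise we may assume $u<z$. Since $\phi'\ge1$, we have $[u,z]\subset[u,u+q]$. Lemma 1, applied to $\phi'-1$, gives $\phi'\le1+k^2(H-1)<k^2H$ on this interval. Hence $\theta<k^2$.

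Now let $\theta\ge k^2/2$ and $\tau=k^2t/q$. By (3.1), $\tau\le2$. Lemma 1(a) gives $\theta\le\tau^{-1}\int_0^\tau K(y/k^2)\,dy$. By Lemma 1(b), this is at most $k^2(1-\tau/8)$ if $\tau\le1$, and at most $k^2(1-1/(8\tau))$ if $1<\tau\le2$. Both bounds are at most $k^2(1-\tau/32)$. ∎

The next lemma shows that the constant $k^2$ is forced, whatever difference step is used.

**Lemma 3.** Let $1<\theta<k^2$ and $\varepsilon>0$. There is $t_0>0$ with the following property. If $0<t\le t_0$, and $h=0$ or $|h|\ge\varepsilon$, then some admissible $g$ satisfies

$$g(0)=0,\qquad g(-t)=-1,\qquad g[-t,-t+h]=1/(\theta t).$$

**Proof.** For $h=0$, take $g'(y)=\big(1+3(\theta-1)(1+y/t)^2\big)/(\theta t)$ with $t\le1/\theta$.

For $h\ne0$, let $\mu_\lambda$ be the mean of $1+\lambda G$ between $0$ and $t/h$, and take

$$g'(y)=\frac{1+\lambda G((y+t)/h)}{t\mu_\lambda},\qquad g(0)=0.$$

Then $g(-t)=-1$ and $g[-t,-t+h]=(1+\lambda)/(t\mu_\lambda)$. Fix $\lambda_0$ with $(1+\lambda_0k^2)/(1+\lambda_0)>\theta$. For small $t$, uniformly in $|h|\ge\varepsilon$, the ratio $\mu_\lambda/(1+\lambda)$ exceeds $\theta$ at $\lambda=\lambda_0$. It equals $1$ at $\lambda=0$, so it equals $\theta$ at some intermediate $\lambda$. This $\mu_\lambda$ is bounded, so $g'\ge1$ for small $t$. ∎

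Two opposite steps cannot both come near the bound of Lemma 2 on the same scale.

**Lemma 4.** Let admissible $\phi_1,\phi_2$ satisfy (2.4). Consider Steffensen steps from $u_1<z_1$ on $\phi_1$ and from $u_2>z_2$ on $\phi_2$, and put $L=t_1+t_2+\Delta$. If $\min\{q_1,q_2\}\ge4L$, then

$$S_1S_2\le64k^2L^2 .$$

**Proof.** By reflection we may assume $q_1\ge q_2$. Choose $\xi\in(u_1,z_1)$ with $\phi_1(\xi)=-q_1/2$, and put

$$\Phi(y)=\big(\phi_1(\xi+y)-\phi_1(\xi)\big)\big(\phi_1(\xi)-\phi_1(\xi-y)\big).$$

This polynomial is even. Hence $\Phi(y)=\Psi(y^2)$, where $\deg\Psi<2k$ and $\Psi(0)=0$.

Let $0\le y\le q_2/2$. Both factors of $\Phi(y)$ are nonnegative. The first is at most $q_1H_1$, since $\xi+y\le u_1+q_1$. Also $u_2-\xi\le L$, so $\xi-y-\Delta\ge u_2-q_2$. By (2.4), the second factor is at most

$$-\phi_1(\xi-y)\le-\phi_2(u_2-q_2)\le q_2H_2 .$$

On the other hand, $\xi-L\le u_1$ and $\xi+L\ge z_1$, so $\Phi(L)\ge q_1^2/4$. Markov's inequality for $\Psi$ on $[0,q_2^2/4]$ now gives

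$$\frac{q_1^2}{4}\le\Psi(L^2)\le\frac{(2k)^2\,q_1H_1\,q_2H_2}{q_2^2/4}\,L^2 ,$$

which is the assertion. ∎

## 4. Convergence Analysis under the Contraction Condition

All counterexamples below use $f^{(i)}(x;y)=F(y)$ and $J_i=\{i\}$, so they work for every $r$. When $n=2$, we write $m'=3-m$.

For the linear system $F_m=x_m-\rho x_{m'}$, a synchronous step of any program multiplies $(1,-1)$ by $1-\omega(1+\rho)$. Thus **no $\omega\ge2/(1+\rho)$ is safe** on either class, and the remaining counterexamples may assume $\omega<2/(1+\rho)$.

**Theorem 1.** The Steffensen program has $\omega$ safe on $\mathcal A(k,\rho)$ if and only if

$$\omega\le\frac{2}{(1+\rho)k^2}. \tag{4.1}$$

If (4.1) fails, then $\omega$ is also unsafe for every program with $h=\eta_m(x,\phi(x_m))$, where the $\eta_m$ are arbitrary functions. The failure occurs for two polynomial equations under the synchronous schedule.

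**Proof. Part I: sufficiency.** Put $\sigma(a)=|1-a|+\rho a$. Then $\sigma(a)<1$ for $0<a<2/(1+\rho)$, and $\sigma(0)=1$. An update satisfies

$$x^{i,p}_m-x^*_m=(1-\omega\theta)(x_m-x^*_m)+\omega\theta(z-x^*_m),$$

and $\tilde x_m$ satisfies the same identity with $r$ in place of $\omega$. By Lemma 2, $\sigma(r\theta)\le1$ and $\sigma(\omega\theta)<1$.

Suppose $\|x-x^*\|\le R$. Induction along the sweep, using (2.2), gives $\|u-x^*\|\le R$ and

$$|x^{i,p}_m-x^*_m|\le\sigma(\omega\theta)Rv_m. \tag{4.2}$$

Hence all vectors $x$ and $u$ remain in the ball of radius $\|x^0-x^*\|$ about $x^*$.

The coefficients and the zero of a section depend continuously on $(x;u)$, and therefore so does $\theta$. By compactness, $\sigma(\omega\theta)\le\sigma_0<1$ throughout the run. Let $R_\infty=\limsup\|x^p-x^*\|$. For any $R>R_\infty$, the bound (4.2) holds for all large $p$. Then (L) gives $R_\infty\le\sigma_0R$. Thus $R_\infty=0$.

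**Part II: necessity.** Suppose (4.1) fails. Then $\theta=2/((1+\rho)\omega)$ lies in $(1,k^2)$.

The interval $[0,1]$ is uncountable. Hence, for some $\varepsilon>0$, infinitely many $\tau\in[0,1]$ have the following property: each of the four numbers $\eta_m((\tau,-\tau),\pm1)$ is zero or has modulus at least $\varepsilon$. Two of the corresponding points $(\tau,-\tau)$ can be chosen as close together as we wish. Move the origin to their midpoint and denote them by $x^\pm=\pm(a,-a)$. We take them so close that $t=(1+\rho)a\le t_0$, with $t_0$ from Lemma 3.

At $x^\pm$, the quantity $x_m-\rho x_{m'}$ equals $t$ or $-t$. Lemma 3 and its reflection give admissible polynomials $g^\pm_m$ vanishing at $0$ with two properties. At this argument $g^\pm_m$ takes the value $1$ or $-1$, respectively. The difference quotient chosen there by $\eta_m$ equals $1/(\theta t)$.

Let $\chi_m$ be the affine function of $x_{m'}$ that equals $1$ at $x^+$ and $0$ at $x^-$. Put $b(\chi)=\chi^2(2-\chi)^2$, and define

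$$F_m(x)=b(\chi_m)\,g^+_m(x_m-\rho x_{m'})+b(1-\chi_m)\,g^-_m(x_m-\rho x_{m'}).$$

We have $b\ge0$ and $b(\chi)+b(1-\chi)=1+2\chi^2(1-\chi)^2\ge1$. So every section is admissible, and its zero is $\rho x_{m'}$. The system therefore belongs to $\mathcal A(k,\rho)$, with $x^*=0$.

Since $b(1)=1$ and $b(0)=0$, the sections at $x^\pm$ are the prescribed ones. Each update there moves its coordinate towards the zero by $\omega\theta t=2a$. The synchronous iteration thus alternates between $x^+$ and $x^-$. ∎

## 5. Convergence Analysis under Diagonal Dominance

In the last example $F'(x^*)$ is an M-matrix, but (2.3) need not hold away from $x^*$. Imposing (2.3) everywhere changes the threshold. We begin with the obstructions.

**Theorem 2.** (a) Let $\rho>0$. No $\omega>0$ is safe on $\mathcal B(2,\rho)$ for the Newton program, or for a Chord program with bounded given steps.

(b) Let $\rho>0$ and $\omega>1/(\rho k^2)$. Then $\omega$ is unsafe on $\mathcal B(k,\rho)$ for every program with $h=\eta(\phi(x_m))$, where $\eta$ is continuous and $\eta(0)=0$. This includes the Steffensen program.

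(c) No $\omega>4/k$ is safe on $\mathcal B(k,\rho)$ for the Steffensen program.

The examples have at most two polynomial equations and bounded delays.

**Proof. Part I: a nonconvergent schedule.** Let $g$ be admissible with $g(0)=0$, and put

$$F_m(x)=g(x_m-\rho x_{m'}),\qquad m=1,2.$$

This system satisfies (2.3) with $v=(1,1)$. An update has the form $x_m-\omega\theta^p_m(y)\,y$, where $y=x_m-\rho x_{m'}$ and $\theta^p_m$ is continuous.

Suppose there are constants $0<\delta<b$ and $\sigma_0<1<\Lambda$ such that, for all $m$ and $p$,

$$\sigma(\omega\theta^p_m(y))\le\sigma_0\quad(|y|\le\delta),\qquad \rho\omega\,\theta^p_m(-b)\ge\Lambda. \tag{5.1}$$

We show that some run fails to converge to $0$. Choose $\varepsilon>0$ with $2\varepsilon<\min\{(1-\sigma_0)\delta,(\Lambda-1)b\}$. By (5.1), synchronous steps preserve the ball $\|x\|<\varepsilon$.

Start from $x^0=(0,\tau/\rho)$ with $\tau\in I=[\delta,b]$. If one of the synchronous runs fails to converge to $0$, we are done. Otherwise, by continuity and compactness, there is a single $N$ such that $\|x^N\|<\varepsilon$ for all $\tau\in I$.

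After these $N$ synchronous steps, continue as follows. Let $m_j=1$ for even $j$ and $m_j=2$ for odd $j$. Put $y^0=x^0$, and $y^j=x^{N+2j-1}$ for $j\ge1$.

- At step $p=N+2j$, only processor $m_j$ is active, and it reads $y^j$.
- At step $p=N+2j+1$, both processors are active, and they read $x^{N+2j}$.

Every read but one is at most one step old. By induction, $\|x^{N+2j}\|<\varepsilon$ and $|y^j_{m_j}|<\varepsilon$ for all $j$.

Define $\tau_j=\rho y^j_{m_{j+1}}-y^j_{m_j}$. These are continuous functions of $\tau$, with $\tau_0=\tau$, and

$$\big|\tau_{j+1}-\rho\omega\,\theta^{N+2j}_{m_j}(-\tau_j)\,\tau_j\big|\le2\varepsilon .$$

By (5.1), $\tau_j=\delta$ implies $\tau_{j+1}<\delta$, and $\tau_j=b$ implies $\tau_{j+1}>b$. The intermediate value theorem gives nested closed intervals $I=I_0\supset I_1\supset\cdots$ with $\tau_j(I_j)=I$. At a common point of these intervals, $\tau_j\ge\delta$ for every $j$. That run does not converge to $0$.

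**Part II: assertions (a) and (b).** For (a), take $g_1(y)=y+A((y+1)^3-1)$ with $A>0$ and $\rho\omega(1+A)>1$. For Newton's step, $\theta(0)=1$ and $\theta(-1)=1+A$. Hence (5.1) holds with $b=1$ and small $\delta$.

For bounded Chord steps, take $g(y)=Bg_1(y/B)$. Then

$$\theta^p_m(By)=g_1[0,y]\,/\,g_1[y,y+h/B].$$

As $B\to\infty$, this tends to the Newton ratio, uniformly in $m$, $p$ and $|y|\le1$. So (5.1) holds with $b=B$ when $B$ is large.

For (b), apply Lemma 3 with $h=\eta(-1)$ and $\max\{1,1/(\rho\omega)\}<\theta<k^2$. This gives the second condition in (5.1), with $b=t$. The first holds for small $\delta$, because the ratio is continuous and equals $1$ at $y=0$.

**Part III: assertion (c).** Put

$$\kappa=\sum_{j<k}(2j+1)P_j(0)^2,\qquad G_0(y)=\kappa^{-1}\Big(\sum_{j<k}(2j+1)P_j(0)P_j(y)\Big)^2.$$

The nonzero terms of $\kappa$ are $(4i+1)\binom{2i}{i}^216^{-i}$. They start at $1$ and increase, so $\kappa\ge k/2$. The polynomial $G_0$ is even, with $G_0(0)=\kappa$ and $\int_0^1G_0=1$.

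Consider the single equation $g=0$, where $g$ is odd and $g'=B(1+\lambda G_0)$, with $B\ge1$ and $\lambda>0$. Define $b$ by $g(b)=1$. As $B\to\infty$, we have $b\to0$ and

$$\theta(b)=g[0,b]/g[b-1,b]\longrightarrow(1+\lambda\kappa)/(1+\lambda).$$

If $\omega>4/k$, we can therefore choose $\lambda$ and $B$ with $\omega\theta(b)>2$. Since $\omega\theta(0)=\omega<2$, some $y\in(0,b)$ has $\omega\theta(y)=2$. The function $\theta$ is even, so $\{y,-y\}$ is a cycle. ∎

We now prove the matching convergence result.

**Theorem 3.** For the Steffensen program on $\mathcal B(k,\rho)$, the following hold, with $1/0=\infty$.

(a) Every $\omega\le\min\{1/(25k),\,1/(2\rho k^2)\}$ is safe.

(b) There is an absolute constant $c>0$ such that, if $\rho\ge1/(1+ck)$, every $\omega<1/(\rho k^2)$ is safe.

Consequently, the supremum $\omega^*$ of the safe values always satisfies

$$\frac1{25(k+\rho k^2)}\le\omega^*\le\frac5{k+\rho k^2},$$

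and $\omega^*=1/(\rho k^2)$ whenever $\rho\ge1/(1+ck)$.

**Proof.** The consequences follow from (a), (b) and Theorem 2. In both (a) and (b) we have $\omega\rho k^2<1$.

**Part I: reduction to boxes.** Let $Q=\prod_m[a_m,b_m]$ be a box, with width $W=\max_m(b_m-a_m)/v_m$. Let $[z_m^-,z_m^+]$ be the range of the zeros of the sections of $F_m$ through points of $Q$. For $\gamma\ge0$, call $Q$ *$\gamma$-closed* if both of the following hold for every $m$:

- $b_m$ is an update from a point $u\in Q$, or $b_m\le z^+_m+\gamma v_m$;
- $a_m$ is an update from a point $u\in Q$, or $a_m\ge z^-_m-\gamma v_m$.

We claim that there is $C=C(k,\rho,\omega)$ such that

$$W\le C\gamma\quad\text{for every $\gamma$-closed box.} \tag{5.2}$$

We first deduce convergence from this claim. Take the smallest box that contains $x^*$, $x^0$ and, in each coordinate, all updates made up to time $p$. It contains all vectors $u$ used so far, because $\tilde x_m$ lies between $x_m$ and $x^{i,p}_m$. It is $\|x^0-x^*\|$-closed, since $x^*_m\in[z_m^-,z_m^+]$. By (5.2), the run is bounded.

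Next let $a_m$ and $b_m$ be the lower and upper limits of the updates of coordinate $m$. By (L) and $s_i(p)\to\infty$, all limit points of the iterates and of the vectors $u$ lie in the resulting box. By compactness and continuity, every $a_m$ and $b_m$ is an update from a point of this box. The box is thus $0$-closed, and (5.2) makes it a single point. Every update fixes this point, so it is $x^*$.

To prove (5.2), choose $m$ attaining $W$ and drop the index $m$. Write

$$w=b-a,\qquad\Delta=\rho w,\qquad U=b-z^+,\qquad V=z^--a .$$

By (2.4), $z^+-z^-\le\Delta$, so $U+V\ge(1-\rho)w$.

Suppose $U>\gamma v_m$. Then $b=u_1+\omega\theta_1(z_1-u_1)$ for some $u_1\in[a,b]$ and some section with zero $z_1\le z^+<b$. This forces $u_1<z_1$ and $\omega\theta_1>1$. Hence

$$U+t_1\le\omega S_1,\qquad t_1\le\Delta+V,\qquad w\le\omega\theta_1(z_1-a)\le\omega\theta_1(\Delta+V). \tag{5.3}$$

Likewise, if $V>\gamma v_m$, then $a$ comes from a downward step with $\omega\theta_2>1$ and

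$$V+t_2\le\omega S_2,\qquad t_2\le\Delta+U,\qquad w\le\omega\theta_2(\Delta+U). \tag{5.4}$$

If neither $U$ nor $V$ exceeds $\gamma v_m$, then $(1-\rho)w\le2\gamma v_m$. If exactly one does, then Lemma 2 and (5.3) or (5.4) give $(1-\omega\rho k^2)w\le\omega k^2\gamma v_m$. So (5.2) holds in these cases.

It remains to exclude the case in which both exceed $\gamma v_m$. In that case both steps exist, their sections satisfy (2.4), and $u_1,z_1,z_2,u_2\in[a,b]$. Put $L=t_1+t_2+\Delta$.

**Part II: exclusion under (a).** We have $\omega k^2\Delta\le w/2$. The last inequalities of (5.3) and (5.4) therefore give $U,V\ge w/(2\omega k^2)\ge\Delta$. Hence

$$L\le t_1+U+2\Delta\le3\omega S_1,$$

and similarly $L\le3\omega S_2$. In particular $q_i\ge S_i\ge4L$. Lemma 4 yields $L^2\le9\omega^2\cdot64k^2L^2$. Thus $\omega\ge1/(24k)$, contrary to (a).

**Part III: exclusion when $\omega\rho k^2<1$ and $\rho k$ is large.** By reflection, assume $U\ge V$. Then

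$$\tfrac12(1-\rho)w\le U\le(\omega\theta_1-1)t_1\le(1/\rho-1)t_1.$$

Together with (5.3), this gives

$$\Delta\le2t_1,\qquad w\le2\omega S_1. \tag{5.5}$$

Fix the absolute constants $C_1=2e^8$, $c_1=1/(320C_1)$ and $\beta=c_1/224$. Note that $\omega k<1/(\rho k)$.

*Case 1: $\omega S_2\ge\beta\Delta$.* By (5.3) and (5.4),

$$L\le2\Delta+2\omega S_2\le(2+2/\beta)\,\omega S_2.$$

By (5.5), also $L\le3w\le6\omega S_1$. When $\rho k$ is large, $\omega$ is small, so Lemma 4 applies. It gives $1\le384(2+2/\beta)\omega^2k^2$, which is false for large $\rho k$.

*Case 2: $\omega S_2<\beta\Delta$.* Now $V<\beta\Delta$ and $t_2<\beta\Delta$. The last inequality of (5.3) gives $\theta_1\ge(1-\beta)k^2$. Put $\ell=q_1/k^2$ and $M=k^2H_1$. By Lemma 2 and (5.5),

$$t_1\le32\beta\ell,\qquad\Delta\le64\beta\ell\le\ell,\qquad L\le5t_1 .$$

We derive two bounds for $\theta_2$.

For the first, we may assume $k\ge7$. Then $q_1\ge S_1\ge k^2t_1/2\ge4L$. If $q_2\ge4L$, Lemma 4 gives $S_2\le3200t_1$. Otherwise $S_2\le q_2<20t_1$. In either case

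$$\theta_2\le3200\,t_1/t_2. \tag{5.6}$$

For the second, consider the interval $[u_1+\Delta,\,u_1+q_1-\Delta]$, whose length is at least $q_1/2$. By (2.4), the mean of $\phi_2'$ on it is at most $2H_1$. Lemma 1 with $\delta=4/k^2$, followed by Markov's inequality, gives

$$\phi_2'\le C_1M,\qquad|\phi_2''|\le8C_1M/\ell\qquad\text{on }[u_1-\ell,\,u_1+q_1-\Delta].$$

By (2.4) again, $\phi_2$ increases by at least $q_1=\theta_1H_1t_1\ge Mt_1/2$ on $[u_1-\Delta,\,z_1+\Delta]$. This interval has length at most $5t_1$, so it contains a point $\xi$ with $\phi_2'(\xi)\ge M/10$. Consequently $\phi_2'\ge M/20$ within distance $2c_1\ell$ of $\xi$.

The points $\xi$, $z_2$ and $u_2$ all lie in $[u_1-2t_1,\,u_1+5t_1]$, whose length is at most $c_1\ell$. Therefore

$$q_2\le C_1Mt_2,\qquad H_2\ge\frac M{20}\min\Big\{1,\frac{c_1\ell}{q_2}\Big\}.$$

Since $M/\ell=k^4/S_1\le2k^2/t_1$, there is an absolute constant $C_2$ such that

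$$\theta_2=\frac{q_2}{t_2H_2}\le C_2\max\{1,\;k^2t_2/t_1\}. \tag{5.7}$$

Together, (5.6) and (5.7) give $\theta_2\le C_3k$ with $C_3$ absolute. But $\theta_2>1/\omega>\rho k^2$, which is impossible for large $\rho k$.

We have thus excluded the remaining case of Part I whenever $\rho k\ge C_0$, for an absolute constant $C_0$.

**Part IV: exclusion when $\omega\rho k^2<1$, $k$ is fixed and $\rho$ is near $1$.** Suppose that the two steps exist along a sequence $\rho\to1$. Both $\theta_1$ and $\theta_2$ lie between $\rho k^2$ and $k^2$, so both tend to $k^2$.

Assume again $U\ge V$, so that (5.5) holds. Lemma 2 gives $t_1/q_1\to0$. Since $w\le2t_1/\rho$, also $w/q_1\to0$. Normalize the sections by

$$\psi_i(y)=\frac{\phi_i(u_1+q_1y)}{q_1H_1},\qquad i=1,2.$$

Then $\psi_1'\ge0$, $\int_0^1\psi_1'=1$ and $|\psi_1(0)|\le1$. Along a subsequence, $\psi_1$ therefore converges coefficientwise to a polynomial $\psi$. The mean of $\psi_1'$ on $[0,t_1/q_1]$ is $\theta_1$, so $\psi'(0)=k^2$. By Lemma 1(a), $\psi'=G$. By (2.4), $\psi_2\to\psi$ pointwise, and hence coefficientwise.

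It follows that $q_2/(t_2H_1)\to G(0)=k^2$. Since $t_2\le w\le2t_1/\rho$, the ratio

$$\frac{q_2}{q_1}=\frac{q_2}{t_2H_1}\cdot\frac{t_2}{\theta_1t_1}$$

is bounded. Thus $H_2/H_1$ is the mean of $\psi_2'$ over an interval of bounded length whose right end tends to $0$. As $G\ge k^2$ on $(-\infty,0]$, we get $\liminf H_2/H_1\ge k^2$. Hence $\limsup\theta_2\le1$, which contradicts $\theta_2\to k^2$.

Finally, take $c\le1/(2C_0)$. For $k\ge2C_0$, the condition $\rho\ge1/(1+ck)$ implies $\rho k\ge C_0$, so Part III applies. After decreasing $c$, Part IV covers the finitely many remaining $k$. This proves (b). ∎

Two remarks complete the discussion.

**Remark I.** The sign and scale of the equations affect only the constant in the sufficiency part of Theorem 1. Suppose the sections of each $f^{(i)}_m$ satisfy $|\phi'|\ge\mu>0$ in place of $\phi'\ge1$, and use the step $h=\phi(x_m)$ exactly as in [1].

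The zero then lies within $|h|/(\mu\theta)$ of the interval on which the difference quotient is taken. Lemma 1 gives $\tau\ln\tau\le2/\mu$ for $\tau=\theta/k^2$, and so $\theta\le k^2(1+2/\mu)$. Part I of the proof of Theorem 1 now yields global convergence under (2.2) whenever

$$0\le r\le\omega<\frac{2}{(1+\rho)\,k^2\,(1+2/\mu)}.$$

**Remark II.** On either class, $\omega=1/k^2$ is the largest value that is safe for the Steffensen program for all $\rho<1$ at once. For cubic systems it is $1/4$.

Some questions are not settled here. On $\mathcal B(k,\rho)$ we have not decided the endpoint $\omega=1/(\rho k^2)$ or computed $c$. For $\rho<1/(1+ck)$ we have determined $\omega^*$ only up to an absolute factor. The theorems concern convergence, and give no bound on the number of steps needed from a distant starting point.
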